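# A note on the number of constraints of a robust knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Bertsimas and Sim, a robust 0-1 knapsack with $n$ items and budget $\Gamma$ is a multidimensional knapsack with $\binom n\Gamma$ constraints. We ask how many linear constraints in the original variables it needs in the worst case, when the capacity may be exceeded by a factor $1+\varepsilon$. Suppose that each deviation is at most $\delta$ times the nominal weight. Then one explicit constraint suffices for $\varepsilon\ge\varepsilon^*=\delta/(1+\sqrt{1+\delta})^2$. For fixed $\delta$ and $\varepsilon<\varepsilon^*$, with $\Gamma\to\infty$ and $\Gamma=o(n)$, the answer is $\binom n\Gamma^{\eta+o(1)}$, where $\eta>0$ is given in closed form. For fixed $\Gamma$, $\delta$ and $\varepsilon$, it is $\Theta(n^k)$ for an explicit integer $k$. These bounds are attained by a robust knapsack with a smaller budget.

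**Keywords:** Robust optimization; Knapsack problem; Valid inequalities; Formulation size

## 1 Introduction

The model of Bertsimas and Sim (2004) protects a linear constraint against the simultaneous deviation of $\Gamma$ of its $n$ coefficients. The protected constraint can be written with $\binom n\Gamma$ inequalities, one per scenario, or compactly with $n+1$ additional variables. Klopfenstein and Nace (2007) studied it for 0-1 variables as a multidimensional knapsack. They showed that an extended robust cover inequality may be valid for none of the single-scenario knapsacks. Lifting and separation of robust covers were developed further by Joung and Park (2018).

Their examples show that the scenarios interact, but not that many constraints are needed: a few inequalities of another form might do the same work. This note determines how many are needed, both exactly and with a relative tolerance $\varepsilon$ on the capacity. The answer has a sharp threshold. With deviations of at most 10%, as in the tests of Klopfenstein and Nace, one classical knapsack constraint is always accurate to 2.4%. An accuracy of 2% requires about $\binom n\Gamma^{0.28}$ constraints in the worst case, when $\Gamma\to\infty$ and $\Gamma=o(n)$.

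The closest result we know is in the scheduling work of Bougeret, Jansen, Poss and Rohwedder (2021). For a capacity $c$, they give an item its largest weight if its deviation exceeds $c/\Gamma$, and its nominal weight otherwise. This yields one constraint with tolerance $\varepsilon=1$, for deviations of any size. We obtain the best possible tolerance for each bound on the relative deviations, together with the trade-off against the number of constraints.

Exponential lower bounds on exact 0-1 formulations were proved for other sets by Jeroslow (1975) and by Kaibel and Weltge (2015). Faenza and Sanità (2015) bound the size of approximate *linear programming* formulations of the classical knapsack polytope. Their bound does not apply to our question, since the 0-1 points of that polytope are described by one constraint.

## 2 Problems and formulations

### 2.1 The robust knapsack problem

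Let $I=\{1,\dots,n\}$, $\Gamma\in\{1,\dots,n\}$ and $c>0$. Item $i$ has a nominal weight $\overline w_i>0$ and a deviation $\hat w_i\ge0$. Throughout, $\delta>0$ is a fixed rational number and we assume
$$\hat w_i\le\delta\,\overline w_i\qquad\text{for all } i\in I.$$
If the intervals $[\overline w_i-\hat w_i,\overline w_i+\hat w_i]$ contain only non-negative weights, this holds with $\delta=1$. An instance is *proportional* if $\hat w=\delta\overline w$. All data are rational, and can be made integral by scaling.

We write $a(X)=\sum_{i\in X}a_i$ and $z^+=\max\{z,0\}$, and we identify sets with their characteristic vectors. The *load* of $X\subseteq I$ is
$$f(X)=\overline w(X)+\max\{\hat w(S)\mid S\subseteq X,\ |S|\le\Gamma\}.$$
The set $X$ is *feasible* if $f(X)\le c$, and $\mathcal K(\Gamma,c)$ denotes the convex hull of the feasible sets. These are the 0-1 solutions of
$$\sum_{i\in I}\overline w_ix_i+\sum_{i\in S}\hat w_ix_i\le c\qquad\forall S\subseteq I,\ |S|=\Gamma.\tag{1}$$
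By Bertsimas and Sim (2004), they are also the 0-1 vectors $x$ for which there exist $u\ge0$ and $v\ge0$ with
$$\sum_{i\in I}\overline w_ix_i+\sum_{i\in I}u_i+\Gamma v\le c,\qquad u_i+v\ge\hat w_ix_i\quad\forall i\in I.\tag{2}$$

### 2.2 Formulations with a tolerance

**Definition 1** *Let $\varepsilon\ge0$. An $\varepsilon$-formulation is a system of linear inequalities in $x$ which is satisfied by every feasible set, and whose 0-1 solutions all have load at most $(1+\varepsilon)c$. We denote by $R(n,\Gamma,\varepsilon)$ the least number of inequalities that suffices for every instance with $n$ items and budget $\Gamma$.*

The coefficients may be arbitrary real numbers. From (1), $R(n,\Gamma,0)\le\binom n\Gamma$. If no overload is acceptable, the definition can be applied to the capacity $c/(1+\varepsilon)$. All solutions are then feasible for $c$.

The following numbers will turn out to be the critical tolerances. For $k\in\{0,\dots,\Gamma\}$, let
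$$\tau_k=\max_{m\in\mathbb Z,\ m>\Gamma}\ \frac{\delta\,(m-\Gamma)}{(m-k)(m+\delta\Gamma)},\qquad\varepsilon_k=(\Gamma-k)\,\tau_k.\tag{3}$$
Their continuous counterpart is
$$\varphi(\eta)=\frac{\delta\,(1-\eta)}{\left(\sqrt{1-\eta}+\sqrt{1+\delta}\right)^2},\qquad\eta\in[0,1].$$
This function decreases strictly from $\varepsilon^*=\varphi(0)$ to $0$. Note that $\varepsilon^*<\min\{1,\delta/4\}$.

**Lemma 1** *The maximum in (3) is attained at some $m\le(3+\delta)\Gamma$. We have $\varepsilon_0>\varepsilon_1>\dots>\varepsilon_\Gamma=0$ and $\varepsilon_k\le\varphi(k/\Gamma)$. If $\Gamma\to\infty$ and $k/\Gamma\to\eta<1$, then $\varepsilon_k\to\varphi(\eta)$.*

**Proof:** Put $y=m-\Gamma$, $g=\Gamma-k$ and $h=(1+\delta)\Gamma$. The ratio in (3) equals
$$\frac{\delta}{y+gh/y+g+h}.$$
The denominator is at least $(\sqrt g+\sqrt h)^2$, which gives $\varepsilon_k\le\varphi(k/\Gamma)$. It increases for $y\ge\sqrt{gh}$, so some maximizer has $y\le\sqrt{gh}+1\le(2+\delta)\Gamma$. The limit follows by taking $y=\lceil\sqrt{gh}\,\rceil$. Finally, $(\Gamma-k)/(m-k)$ decreases strictly with $k$ for each $m>\Gamma$. □

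## 3 The number of constraints

### 3.1 Reducing the budget

We replace the budget $\Gamma$ by a smaller budget $k$, and compensate by moving part of each large deviation into the nominal weight. Let $t=\tau_kc$ and
$$\overline w'_i=\overline w_i+(\hat w_i-t)^+,\qquad\hat w'_i=\min\{\hat w_i,t\}.$$
The load in this new instance is
$$f'(X)=\overline w'(X)+\max\{\hat w'(H)\mid H\subseteq X,\ |H|\le k\}.$$

Weights of the form $\overline w_i+(\hat w_i-t)^+$ come from Bertsimas and Sim (2003). In their method, $t$ runs through $n+1$ values, each of which accounts for only some of the feasible sets. Here a single value of $t$ gives inequalities valid for all of them.

**Proposition 1** *Let $0\le k\le\Gamma$. For every $X\subseteq I$:*

*(i) if $f(X)\le c$, then $f'(X)\le c$;*

*(ii) $f(X)\le f'(X)+\varepsilon_kc$.*

*Hence the following $\binom nk$ inequalities form an $\varepsilon_k$-formulation:*
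$$\sum_{i\in H}(\overline w_i+\hat w_i)x_i+\sum_{i\in I\setminus H}\left(\overline w_i+(\hat w_i-\tau_kc)^+\right)x_i\le c\qquad\forall H\subseteq I,\ |H|=k.\tag{4}$$

**Proof:** (i) Let $X$ be feasible and let $H\subseteq X$ with $|H|\le k$. Put $P=\{i\in X\setminus H\mid\hat w_i>t\}$, $Y=H\cup P$ and $m=|Y|$. Then
$$\overline w'(X)+\hat w'(H)=\overline w(X)+\hat w(Y)-t|P|.\tag{5}$$
If $m\le\Gamma$, this is at most $f(X)$.

Suppose that $m>\Gamma$. Let $\mu=\hat w(Y)/m$, and let $S$ consist of $\Gamma$ items of $Y$ with largest deviations. Then $\hat w(S)\ge\Gamma\mu$ and $\overline w(Y)\ge m\mu/\delta$. Feasibility of $X$ gives $\mu(m+\delta\Gamma)\le\delta c$. Therefore, by (3),
$$\hat w(Y)-\hat w(S)\le(m-\Gamma)\mu\le\frac{\delta(m-\Gamma)c}{m+\delta\Gamma}\le(m-k)t\le t|P|.$$
So (5) is at most $\overline w(X)+\hat w(S)\le f(X)\le c$.

(ii) Let $S$ attain the maximum in $f(X)$, and let $H\subseteq S$ have $\min\{k,|S|\}$ items. Then
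$$f(X)\le\overline w'(X)+\hat w'(S)\le\overline w'(X)+\hat w'(H)+(\Gamma-k)t\le f'(X)+\varepsilon_kc.$$

The last assertion follows because (4) is the system (1) of the new instance. □

### 3.2 Optimality of the reduction

We now show that the tolerance $\varepsilon_k$ cannot be improved without raising the number of constraints to order $n^{k+1}$, whatever their form.

**Proposition 2** *Let $0\le k<\Gamma$ and $0\le\varepsilon<\varepsilon_k$. Put*
$$s=\left\lceil\frac{2(1+\delta)}{\varepsilon_k-\varepsilon}\right\rceil,\qquad L=(3+\delta)s\Gamma.$$
*For every $n\ge2L$, there is a proportional instance with two distinct nominal weights whose $\varepsilon$-formulations all have at least*
$$\left(\frac{(k+1)\,n}{17L^2}\right)^{k+1}$$
*inequalities.*

**Proof:** Let $m\le(3+\delta)\Gamma$ attain the maximum in (3). Define
$$\lambda=\frac{\Gamma-k}{m-k},\qquad\sigma=\frac{1+\delta\lambda}{s+\delta\lambda},\qquad\ell=k+s(m-k),\qquad r=k+s(m-\Gamma).$$
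Both $\lambda$ and $\sigma$ lie in $(0,1)$. Moreover $\ell\ge m$, and each of $\Gamma,m,r,\ell$ is at most $sm\le L$.

Split $I$ into two parts $A$ and $B$, each with at least $\lfloor n/2\rfloor\ge sm$ items. The nominal weight is $1$ in $A$ and $\sigma$ in $B$. Take $\hat w=\delta\overline w$ and $c=m+\delta\Gamma+k\sigma$.

Let $F(i,j)$ be the load of $i$ items of $A$ together with $j$ items of $B$. Clearly $F(m,k)=c$. Also
$$F(k,\ell)=k(1+\delta)+\sigma\ell+\delta\sigma(\Gamma-k)=k(1+\delta)+k\sigma+\sigma(m-k)(s+\delta\lambda)=c.$$
On the other hand, since $s\sigma-1=\delta\lambda(1-\sigma)$,
$$F(\Gamma,r)-c=(m-\Gamma)(s\sigma-1)=\varepsilon_k(m+\delta\Gamma)(1-\sigma).$$
Using $c\le(1+\sigma)(m+\delta\Gamma)$, $\varepsilon_k<1$ and $\sigma\le(1+\delta)/s$, we get
$$\frac{F(\Gamma,r)-c}{c}\ge\varepsilon_k\,\frac{1-\sigma}{1+\sigma}>\varepsilon_k-2\sigma\ge\varepsilon.$$
Call $X$ a *test set* if it has $\Gamma$ items in $A$ and $r$ items in $B$. An $\varepsilon$-formulation must thus cut off every test set.

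Consider any inequality $ax\le b$ valid for $\mathcal K(\Gamma,c)$. Order the items of $A$ so that their coefficients are $\alpha_1\ge\alpha_2\ge\cdots$, and those of $B$ so that theirs are $\beta_1\ge\beta_2\ge\cdots$. Let $A_j$ and $B_j$ be the sets of the first $j$ items, and let $T=A_m\cup B_\ell$.

Suppose that a test set $X$ has at most $k$ items in $T$. Then
$$a(X)\le\sum_{j\le k}(\alpha_j+\beta_j)+(\Gamma-k)\alpha_m+(r-k)\beta_\ell.$$
Since $\Gamma-k=\lambda(m-k)$ and $r-k=(1-\lambda)(\ell-k)$, it follows that
$$\begin{aligned}a(X)&\le\sum_{j\le k}(\alpha_j+\beta_j)+\lambda\sum_{j=k+1}^m\alpha_j+(1-\lambda)\sum_{j=k+1}^{\ell}\beta_j\\&=\lambda\,a(A_m\cup B_k)+(1-\lambda)\,a(A_k\cup B_\ell)\ \le\ b.\end{aligned}$$
The last step holds because both sets have load $c$. Hence the inequality only cuts off test sets with at least $k+1$ items in $T$.

A uniformly random test set contains $k+1$ given items with probability at most $(3L/n)^{k+1}$, since $\lfloor n/2\rfloor\ge n/3$. As $|T|\le2L$, the fraction of test sets cut off by one inequality is at most
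$$\left(\frac{2eL}{k+1}\right)^{k+1}\left(\frac{3L}{n}\right)^{k+1}\le\left(\frac{17L^2}{(k+1)n}\right)^{k+1}.$$
The bound follows. □

Together, Propositions 1 and 2 give our main result.

**Proposition 3** *Fix $\delta>0$ and $\varepsilon\ge0$.*

*(i) If $\varepsilon\ge\varepsilon^*$, one inequality suffices for all $n$ and $\Gamma$.*

*(ii) If $\Gamma$ is fixed and $k$ is the least integer with $\varepsilon_k\le\varepsilon$, then $R(n,\Gamma,\varepsilon)=\Theta(n^k)$.*

*(iii) If $\varepsilon<\varepsilon^*$, $\Gamma\to\infty$ and $\Gamma=o(n)$, then*
$$R(n,\Gamma,\varepsilon)=\binom n\Gamma^{\eta+o(1)},\qquad\text{where}\quad\eta=1-\frac{(1+\delta)\,\varepsilon}{\left(\sqrt\delta-\sqrt\varepsilon\right)^2}\in(0,1].$$

**Proof:** Part (i) is Proposition 1 with $k=0$, since $\varepsilon_0\le\varepsilon^*$.

In (ii), the upper bound is Proposition 1. The lower bound is trivial for $k=0$. Otherwise it is Proposition 2 applied to $k-1$.

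In (iii), $\eta$ is the solution of $\varphi(\eta)=\varepsilon$, and $\ln\binom n\Gamma=(1+o(1))\Gamma\ln(n/\Gamma)$. For $k=\lceil\eta\Gamma\rceil$, Lemma 1 gives $\varepsilon_k\le\varepsilon$. Hence
$$\ln R(n,\Gamma,\varepsilon)\le k\ln(en/k)=(\eta+o(1))\,\Gamma\ln(n/\Gamma).$$
Conversely, fix $0<\eta'<\eta$ and let $k=\lfloor\eta'\Gamma\rfloor$. Then $\varepsilon_k\to\varphi(\eta')>\varepsilon$. So in Proposition 2, $s$ stays bounded and $L=O(\Gamma)=o(n)$. This gives
$$\ln R(n,\Gamma,\varepsilon)\ge\eta'\,\Gamma\left(\ln(n/\Gamma)-O(1)\right).$$
It remains to let $\eta'$ tend to $\eta$. □

Part (iii) covers budgets of order $\sqrt n$, which are those prescribed by the probability bound of Bertsimas and Sim (2004). Note also that $\varepsilon^*\to1$ as $\delta\to\infty$. For unrestricted deviations and budgets, the tolerance $1$ of Bougeret et al. (2021) therefore cannot be lowered to a smaller constant, even with polynomially many constraints.

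### 3.3 Exact formulations

For $\varepsilon=0$, sharper bounds hold, and they also cover budgets proportional to $n$. We use the midpoint argument of Jeroslow (1975), which also underlies the hiding sets of Kaibel and Weltge (2015). Say that two infeasible sets are *exchangeable* if the sum of their characteristic vectors equals that of two feasible sets. No valid inequality cuts off both. A family of pairwise exchangeable sets thus needs one inequality per member.

**Proposition 4** *For $n\ge2$ and $1\le\Gamma\le n$, the following hold with absolute constants, already on proportional instances:*

*(i) $R(n,\Gamma,0)\ge\left(1-O(\Gamma^2\log n/n)\right)\binom n\Gamma$;*

*(ii) $R(n,\Gamma,0)\ge2^{-O(n^{2/3}\log n)}\binom n\Gamma$.*

**Proof:** Choose an integer $M$ with $\delta(M-1)\ge2$, and take $\hat w=\delta\overline w$. In each case we build a family of sets with a common load $F$, and put $c=F-1$.

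(i) Let $r=\max\{17,\lceil2\Gamma\log_2n\rceil\}$. We may assume $r\Gamma<n$, since otherwise there is nothing to prove. Items $1,\dots,r$ are *small*, with nominal weight $M$. The others are *large*, with nominal weight $2M-1$.

As in Graham and Sloane (1980), classify the sets of $\lfloor r/2\rfloor$ small items by the sum of their indices modulo $r$. The largest class has at least $2^r/(r(r+1))\ge2^{r/2}\ge n^\Gamma$ members. Distinct members $Q,Q'$ satisfy $|Q\setminus Q'|\ge2$. Complete each set of $\Gamma$ large items with a different member of this class. This gives
$$\binom{n-r}{\Gamma}\ge\left(1-\frac{r\Gamma}{n}\right)\binom n\Gamma$$
sets with a common load $F$.

Given two of them, $X$ and $X'$, move one large item of $X'\setminus X$ to $X$, and two small items of $X\setminus X'$ to $X'$. The new loads are $F-1$ and $F+1-\delta(M-1)\le F-1$. So $X$ and $X'$ are exchangeable.

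(ii) Let $q=\lceil n^{1/3}\rceil$. Split $I$ into blocks $I_1,\dots,I_q$ of at most $\lceil n/q\rceil$ items, and give the items of $I_j$ nominal weight $jM+1$. We select a family of sets of cardinality $\Gamma$ in three steps.

a. Keep the sets $X$ with the most frequent profile $(|X\cap I_j|)_{j}$. They have a common load $F$. This loses a factor at most $(n+1)^q$.

b. In each block, greedily select subsets of the prescribed size so that any two of them satisfy $|Q\setminus Q'|\ge q$. Each choice eliminates at most $n^{2q}$ subsets. Keep the sets $X$ that meet every block in a selected subset. This loses a factor at most $n^{2q^2}$.

c. In each block, label the selected subsets with distinct residues modulo $2^{\lceil n/q\rceil}$. Keep the sets $X$ with the most frequent sum of labels. This loses a factor at most $2^{\lceil n/q\rceil}$.

The remaining family has the announced size. By step c, two members $X$ and $X'$ differ in at least two blocks $I_j$ and $I_l$, say with $d=l-j\ge1$. By step b, we can move $l$ items of $(X'\setminus X)\cap I_j$ to $X$, and $j$ items of $(X\setminus X')\cap I_l$ to $X'$.

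The nominal weight of $X$ increases by $l(jM+1)-j(lM+1)=d$. This set now has $\Gamma+d$ items, so $d$ of them do not deviate. Its load is at most $F+(1+\delta)d-\delta dM\le F-d$. The other set has $\Gamma-d$ items and load $F-(1+\delta)d$. Both are feasible. □

In particular, when $\Gamma=o(\sqrt{n/\log n})$, the worst case needs $(1-o(1))\binom n\Gamma$ constraints, asymptotically as many as (1) has.

### 3.4 Additional continuous variables

The system (2) avoids these lower bounds by using $n+1$ continuous variables. Call a linear system in $x$ and additional continuous variables an *extended $\varepsilon$-formulation* if its projection onto $x$ is described by an $\varepsilon$-formulation. For $\varepsilon\ge\varepsilon^*$, polynomial size requires no additional variable. Below this threshold, we can determine their number within a factor $O(\log n)$.

**Proposition 5** *Fix $0<\varepsilon<\varepsilon^*$, and let $\Gamma\to\infty$ with $\Gamma=o(n)$.*

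*(i) In the worst case, an extended $\varepsilon$-formulation with $n^{O(1)}$ inequalities has $\Omega(\Gamma\log(n/\Gamma)/\log n)$ additional variables.*

*(ii) Every instance has an extended $\varepsilon$-formulation with $O(\Gamma\log(n/\Gamma))$ additional variables and $O(n\log(n/\Gamma))$ inequalities.*

**Proof:** (i) Consider a system $Cx+Dy\le b$ with $N$ inequalities and $y\in\mathbb R^q$. Its projection is described by one inequality for each extreme ray of the cone $\{\pi\ge0\mid\pi D=0\}$. Such a ray is determined by its support, which has at most $q+1$ elements. So the projection is described by at most $N^{q+1}$ inequalities, and Proposition 3(iii) applies.

(ii) Let $\theta=\varepsilon/(1+\varepsilon)$. We use the following standard fact (Berinde et al. (2008), Proposition 6). For $\Gamma\le n/2$, there is a bipartite graph on $I\cup J$ such that:

- every item has degree $d=O(\log(n/\Gamma)/\theta)$;
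- $|J|=O(\Gamma\log(n/\Gamma)/\theta^2)$;
- every $S\subseteq I$ with $|S|\le\Gamma$ has at least $(1-\theta)d|S|$ neighbours.

With variables $v\ge0$ and $y_j\ge0$ for $j\in J$, consider
$$\sum_{i\in I}\overline w_ix_i+\frac1d\sum_{j\in J}y_j+\Gamma v\le c,\qquad y_j+v\ge\hat w_ix_i\quad\text{for every edge }ij.$$
A solution of (2) gives a solution of this system, by taking for $y_j$ the sum of the $u_i$ over the neighbours of $j$.

Conversely, let $(X,y,v)$ be a solution, and let $S$ attain the maximum in $f(X)$. For $z>0$, every neighbour $j$ of $\{i\in S\mid\hat w_i-v>z\}$ has $y_j>z$. Integrating over $z$ gives
$$\frac1d\sum_{j\in J}y_j\ge(1-\theta)\sum_{i\in S}(\hat w_i-v)^+\ge(1-\theta)\left(\hat w(S)-\Gamma v\right).$$
Hence $c\ge(1-\theta)f(X)$, that is, $f(X)\le(1+\varepsilon)c$. □

## 4 Applications and numerical values

### 4.1 Comparison with the scenario knapsacks

For $k=0$, the system (4) is one classical knapsack constraint:
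$$\sum_{i\in I}a_ix_i\le c,\qquad a_i=\overline w_i+(\hat w_i-\tau_0c)^+.\tag{6}$$
Its knapsack polytope contains $\mathcal K(\Gamma,c)$ and is contained in $\mathcal K(\Gamma,(1+\varepsilon_0)c)$. In particular, every classical cut for (6) is valid for the robust problem. When items are small, its linear relaxation alone gives a good bound.

**Proposition 6** *Suppose that $\overline w_i+\hat w_i\le\omega c$ for all $i$, where $\omega<1-\varepsilon_0$. For every $p\ge0$,*
$$\max\{px\mid x\in[0,1]^n,\ ax\le c\}\le\frac{\max\{px\mid x\in\mathcal K(\Gamma,c)\}}{1-\varepsilon_0-\omega}.$$

**Proof:** Sort the items by non-increasing $p_i/a_i$, and let $X$ be the longest prefix with $a(X)\le(1-\varepsilon_0)c$. It is feasible by Proposition 1(ii). If $X=I$, we are done. Otherwise $a(X)>(1-\varepsilon_0-\omega)c$. The set $X$ is optimal for the continuous knapsack of capacity $a(X)$. The value of a continuous knapsack is concave in its capacity and vanishes at $0$, which gives the bound. □

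Let $\mathcal K_S$ be the set of 0-1 solutions of the constraint of (1) indexed by $S$. Klopfenstein and Nace (2007) observed that $\bigcap_S conv(\mathcal K_S)$ may be larger than $\mathcal K(\Gamma,c)$. In the worst case, this intersection of $\binom n\Gamma$ knapsack polytopes is even less accurate than the single polytope of (6).

**Example 1:** Let $\Gamma\ge1+\delta$, $n\ge2\Gamma$ and $c=\Gamma$. Take $\overline w_i=p_i=1$ and $\hat w_i=\delta$ for all $i$. Let $\tilde x$ have all coordinates equal to $z=\Gamma/(n-\Gamma+\Gamma^2)$.

For any scenario $S$, give weight $z$ to each singleton of $S$, and spread the remaining weight $z(n-\Gamma)/\Gamma$ evenly over the $\Gamma$-subsets of $I\setminus S$. This shows that $\tilde x\in conv(\mathcal K_S)$.

As $n\to\infty$, $p\tilde x$ tends to $\Gamma$, while every set of $\Gamma$ items has load $(1+\delta)c$. So for large $n$, $\tilde x$ lies in no polytope $\mathcal K(\Gamma,c')$ with $c'<(1+\delta)c$. The intersection thus needs a tolerance of $\delta$, whereas (6) always needs less than $\delta/4$.

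The same holds for profits. The robust optimum is $\lfloor\Gamma/(1+\delta)\rfloor$, so for $\delta=0.1$ the intersection overestimates it by at least 10% in the limit. For large $\Gamma$, Proposition 6 limits the error of the linear relaxation of (6) to 2.5%.

### 4.2 Robust scheduling

Consider the assignment of jobs $j$ to unrelated machines $i$, with integer nominal times $\overline p_{ij}>0$ and integer deviations $\hat p_{ij}\ge0$. The goal is to minimize the largest load of a machine under budget $\Gamma$. Bougeret et al. (2021) give a 3-approximation for arbitrary deviations. Using (6) in their argument improves the ratio when deviations are bounded.

**Proposition 7** *If $\hat p_{ij}\le\delta\overline p_{ij}$ for all $i,j$, this problem has a polynomial-time $(2+\varepsilon^*)$-approximation. For $\delta=1$, the ratio is $5-2\sqrt2<2.172$.*

**Proof:** For a trial integer $T\ge1$, run the 2-approximation of Lenstra, Shmoys and Tardos (1990) on the deterministic times $\overline p_{ij}+(\hat p_{ij}-\tau_0T)^+$. Accept $T$ if the resulting makespan is at most $2T$. By Proposition 1(i), every $T$ at least as large as the robust optimum is accepted. Binary search therefore finds an accepted $T$ not exceeding this optimum. By Proposition 1(ii), the corresponding schedule has robust makespan at most $(2+\varepsilon_0)T$. □

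### 4.3 Values of the thresholds

Table 1 evaluates (3) for $\Gamma=5$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\delta=0.1$ | 2.38% | 2.12% | 1.80% | 1.41% | 0.89% | 0 |
| $\delta=1$ | 17.16% | 15.00% | 12.50% | 9.52% | 5.77% | 0 |

Table 1: Least tolerance $\varepsilon_k$ attainable with $O(n^k)$ constraints, for $\Gamma=5$ (rounded)

Returns diminish quickly after the first constraint. For $\delta=0.1$, replacing the nominal constraint by (6) lowers the guaranteed tolerance from 10% to 2.38%. Reaching 1% then takes order $n^4$ constraints in the worst case.

## 5 Conclusion

With bounded relative deviations, a robust knapsack is within a capacity factor $1+\varepsilon^*$ of one classical knapsack. Below this tolerance, the worst-case number of constraints has been determined up to a constant factor for fixed $\Gamma$, and up to $o(1)$ in the exponent for growing $\Gamma=o(n)$. In both cases, reducing the budget attains the bound.

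Two questions remain open. The first is the exponent for positive tolerances when $\Gamma$ is proportional to $n$. The second is the logarithmic gap in Proposition 5.

## References

[1] R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff and M.J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, arXiv:0804.4666 (2008).

[2] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, Math. Program., 98 (2003), pp. 49-71.

[3] D. Bertsimas and M. Sim, The price of robustness, Operations Research, 52 (2004), pp. 35-53.

[4] M. Bougeret, K. Jansen, M. Poss and L. Rohwedder, Approximation results for makespan minimization with budgeted uncertainty, Theory Comput. Syst., 65 (2021); arXiv:1905.08592.

[5] Y. Faenza and L. Sanità, On the existence of compact ε-approximated formulations for knapsack in the original space, Operations Research Letters, 43 (2015); arXiv:1503.04717.

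[6] R.L. Graham and N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Trans. Inform. Theory, 26 (1980), pp. 37-43.

[7] R.G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, Discrete Math., 11 (1975), pp. 119-124.

[8] S. Joung and S. Park, Lifting and separation of robust cover inequalities, Networks, 72 (2018), pp. 272-305.

[9] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, Math. Program., 154 (2015), pp. 407-425.

[10] O. Klopfenstein and D. Nace, A note on polyhedral aspects of a robust knapsack problem, Optimization Online (2007).

[11] J.K. Lenstra, D.B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Math. Program., 46 (1990), pp. 259-271.
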